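# Debiasing Below the Noise Level: Sharp Rates for $L_2$-Continuous Regression Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased machine learning (DML) of a linear functional of a regression is usually justified by a product of two learning rates, one for the regression and one for the Riesz representer (RR). We find the condition that replaces this product when the dictionary is sub-Gaussian. Each of the two functions may be known only through a black box learner, or may be approximable to within $k^{-\xi}$ by one of about $\exp(k^\kappa)$ known subspaces of dimension $k$, where $0\le\kappa\le1$. These subspaces form a library and may overlap arbitrarily. One explicit exponent $e^*$ covers all cases. A single DML estimator, which does not use $\xi$, $\kappa$, or the black box rate, is asymptotically linear at the root-n rate when $e^*>1/2$ and has error $n^{-e^*+o(1)}$ otherwise. For an explicit library, no estimator of an expected conditional covariance improves on $n^{-e^*}$. In particular, ignorance of the right subspace for the RR raises the rate required of a black box regression only if $|\xi-1/4|\le\kappa/4$. The estimator uses exhaustive search.

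Keywords: Regression functionals, Riesz representers, model selection, minimax rates, debiased machine learning.

## 1 Introduction

Treatment effects, policy effects, and conditional covariances depend on the data through an $L_2$ continuous functional of a regression $\gamma_0$. Debiasing a learner of $\gamma_0$ requires a second function, the RR $\alpha_0$. Chernozhukov, Newey, and Singh (2018, CNS) showed that $\alpha_0$ can be learned from the functional alone and then combined with any regression learner. Suppose $k$ well chosen dictionary terms approximate $\alpha_0$ to within $k^{-\xi}$, and the regression learner has error $n^{-d}$. Their condition (4.2) for root-n inference is then

$$d+\frac{\xi}{1+2\xi}>\frac12. \tag{1.1}$$

This paper determines how slow the regression learner can really be.

The answer depends on a quantity absent from (1.1), the number of ways in which the $k$ terms might be chosen. Suppose there are about $\exp(k^\kappa)$ candidate subspaces. Series approximation has $\kappa=0$ and approximate sparsity has $\kappa=1$. Intermediate values arise when relevant terms come in clusters, such as neighboring lags or prices of related goods. The usual $L_2$ rate for $\alpha_0$ has the same exponent for all these values of $\kappa$. The rate for the functional does not.

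For sub-Gaussian dictionaries and $\xi\ne(1+\kappa)/4$, we show that root-n inference is possible when $d$ exceeds

$$d^*=\begin{cases}\dfrac12-\dfrac{2\xi}{4\xi+1+\kappa},& |\xi-\tfrac14|<\tfrac\kappa4,\\[2mm] \dfrac12-\xi,&\text{otherwise.}\end{cases} \tag{1.2}$$

For an explicit library and the expected conditional covariance, it is impossible when $d<d^*$. The value $1/2-\xi$ is the threshold when no search is needed. Thus the search is free outside a window around $\xi=1/4$. At the upper edge of that window the required rate jumps from $1/4$ down to $(1-\kappa)/4$.

For example, take $\kappa=1/2$ and $\xi=0.4$. Condition (1.1) requires $d>5/18$, while (1.2) requires only $d>1/10$. Neither function then needs to be learnable at rate $n^{-1/4}$.

Equation (1.2) is one case of our main result. That result gives the minimax exponent, for the least favorable library, when each function is either a black box or has its own indices. The main step is a balancing theorem. Estimating a residual's projection on a subspace of dimension $k$ involves noise of size $\sqrt{k/n}$. We select a working space whose population residuals have much smaller projections than this, simultaneously on all $e^h$ candidates. Up to logarithms the bound is

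$$\frac{(kh)^{1/4}}{\sqrt n}+\rho\sqrt{\frac kn}\qquad(h\le k),$$

where $\rho$ is the best penalized approximation error. No restricted eigenvalue or incoherence condition is used.

For ordered bases, Donald and Newey (1994), Robins et al. (2008), and Liu et al. (2017) obtain root-n estimators when two approximation indices sum to more than $1/2$. For unordered bases, Bradic, Chernozhukov, Newey, and Zhu (2019) show that a partially linear coefficient is root-n estimable exactly when the larger index exceeds $1/2$. These two rules are the endpoints of our Corollary 4. Our main concern is the range $0<\kappa<1$ with functions of unequal difficulty.

Balakrishnan, Kennedy, and Wasserman (2023) show that the product rate is optimal for two black boxes. Bonvini et al. (2024) combine black boxes with smoothness conditions. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharp rates in terms of the approximation and stochastic errors of learner classes. For a library the stochastic error is of order $\sqrt{(k+h)/n}$, so that description does not distinguish among values of $\kappa$. Chernozhukov and Shi (2026) learn a low dimensional working space for a second order correction. The bias left by their exact projection is the inner product of the two errors outside that space. We show how to choose a large working space that makes this inner product minimax small.

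Several ingredients are borrowed. Libraries of subspaces appear in Temlyakov (1998), and code length weights in Barron, Birgé, and Massart (1999). The penalty scale $\sqrt{kh}/n$ comes from quadratic functional estimation and adaptive testing (Laurent and Massart, 2000; Baraud, Huet, and Laurent, 2003). Fitting the two functions on different samples follows Newey and Robins (2018). Making residuals nearly orthogonal to a class is the aim of approximate balancing (Athey, Imbens, and Wager, 2018) and multicalibration (Hébert-Johnson et al., 2018). Our contributions are the iterated selection rule that balances below the noise level, the rate it delivers, and the matching lower bound.

The results have three limitations. The sub-Gaussian condition excludes local bases of growing dimension, such as splines. The estimator is not computationally efficient. When $e^*=1/2$ we do not determine whether the exact root-n rate is attainable.

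Section 2 defines the estimator. Section 3 gives the balancing theorem. Section 4 gives large sample results and Section 5 the lower bound. Proofs are in the Appendix.

## 2 Learning Linear Functionals with a Library

We observe $n$ i.i.d. copies of $W$, which contains an outcome $Y$ and regressors $X$. Write $\gamma_0(x)=E[Y\mid X=x]$, $\langle f,g\rangle=E[f(X)g(X)]$, and $\|f\|^2=\langle f,f\rangle$. For a known map $m(w,\gamma)$ that is linear in $\gamma$, the target and its RR satisfy

$$\theta_0=E[m(W,\gamma_0)],\qquad E[m(W,\gamma)]=\langle\alpha_0,\gamma\rangle. \tag{2.1}$$

With $X=(D,Z)$ and $D$ binary, $m(w,\gamma)=\gamma(1,z)$ gives a mean potential outcome, and $\gamma(1,z)-\gamma(0,z)$ gives the average treatment effect. The choice $\gamma(t(x))$ gives the mean outcome under a policy $t$. The choice $w_1\gamma(x)$ gives $E[W_1Y]-E[\mathrm{Cov}(W_1,Y\mid X)]$, and hence the expected conditional covariance.

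Let $\tilde\gamma$ and $\tilde\alpha$ be initial learners, treated as nonrandom. They may be zero, or may come from any method applied to independent data. Put $\phi_\gamma=\gamma_0-\tilde\gamma$ and $\phi_\alpha=\alpha_0-\tilde\alpha$. As in CNS, we use only the moment functions

$$M_\gamma(W,v)=\{Y-\tilde\gamma(X)\}v(X),\qquad M_\alpha(W,v)=m(W,v)-\tilde\alpha(X)v(X).$$

They satisfy $E[M_i(W,v)]=\langle\phi_i,v\rangle$ for $i\in\{\gamma,\alpha\}$. No formula for $\alpha_0$ is needed.

Let $\mathcal S$ be the span of a dictionary $b_1,\dots,b_p$. A *library* is a finite family $\mathcal V$ of subspaces of $\mathcal S$ with known code lengths $h_V$ such that

$$h_V\ge\ln n,\qquad \sum_{V\in\mathcal V}e^{-h_V}\le1.$$

The *size* of $V$ is $s_V=\dim V+h_V$. For $\Delta\subset\mathcal V$, let $s(\Delta)$ and $h(\Delta)$ be the sums over its members and $\operatorname{sp}\Delta$ their joint span. With $\Pi$ denoting $L_2$ projection, define the unexplained variation and the gain from adding $\Delta$ to $\mathcal U$ by

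$$Q(\mathcal U)=\sum_i\|\phi_i-\Pi_{\operatorname{sp}\mathcal U}\phi_i\|^2,\qquad g(\Delta\mid\mathcal U)=Q(\mathcal U)-Q(\mathcal U\cup\Delta).$$

The tuning choices are

$$T=\lceil2\log_2n\rceil,\quad \Lambda=(\ln n)^8,\quad K=\frac n\Lambda,\quad \operatorname{pen}(\Delta)=\frac\Lambda n\sum_{V\in\Delta}\sqrt{s_Vh_V}.$$

Split the sample into a fixed number $L\ge2$ of nearly equal folds. For each fold, divide the other observations into $7T^3$ batches of equal size $n_b\asymp n/(\ln n)^3$. Let $\mathbb E_I$ denote the average over batch $I$. One batch is reserved for the empirical inner product $\langle f,g\rangle_0=\mathbb E_{I_0}[fg]$. Every other batch is used at most once. The construction has three parts.

*Refitting.* Given a subspace $U$ and an index $i$, start from $f_0=0$. For $q=1,\dots,T$, take a new batch $I$ and let $f_q\in U$ solve

$$\langle f_q-f_{q-1},v\rangle_0=\mathbb E_I[M_i(W,v)-f_{q-1}(X)v(X)]\quad\text{for all }v\in U, \tag{2.2}$$

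using a generalized inverse if necessary. We call $f_T$ a *refit*. The iteration removes the bias caused by estimating the Gram matrix. One more batch gives a *probe*, the linear functional

$$R_i(v)=\mathbb E_I[M_i(W,v)-f_T(X)v(X)],\qquad v\in\mathcal S.$$

*Estimating gains.* Given $\mathcal U$, form two independent probes $R_i,R_i'$ for each $i$, with $U=\operatorname{sp}\mathcal U$. Using $\langle\cdot,\cdot\rangle_0$, take an orthonormal basis $v_1,v_2,\dots$ of the orthogonal complement of $U$ in $\operatorname{sp}(\mathcal U\cup\Delta)$. Set

$$\hat g(\Delta\mid\mathcal U)=\sum_i\sum_l R_i(v_l)R_i'(v_l). \tag{2.3}$$

This does not depend on the basis. The same four probes serve for every $\Delta$.

*Selection.* Call $\Delta$ *feasible* for $\mathcal U$ if it is disjoint from $\mathcal U$ and $s(\mathcal U\cup\Delta)\le2K$. The empty set is allowed. Start from $\mathcal U=\emptyset$ and run phases $j=1,\dots,T$ with costs

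$$c_j(\Delta)=\operatorname{pen}(\Delta)+2^{-j}s(\Delta).$$

Each phase has rounds $t=1,\dots,T$. In each round, form new probes and add to $\mathcal U$ a feasible maximizer of

$$\hat g(\Delta\mid\mathcal U)-(2+t/T)\,c_j(\Delta). \tag{2.4}$$

Let $\mathcal U_j$ be the collection after phase $j$, with $\mathcal U_0=\emptyset$. Let $\hat{\mathcal U}$ be the last $\mathcal U_j$ of size at most $K$.

Finally, obtain $\hat\gamma$ and $\hat\alpha$ by adding to $\tilde\gamma$ and $\tilde\alpha$ their refits on $\operatorname{sp}\hat{\mathcal U}$, using new batches. For each observation in the held out fold compute

$$m(W,\hat\gamma)+\hat\alpha(X)\{Y-\hat\gamma(X)\}. \tag{2.5}$$

The estimator $\hat\theta$ is the average of these $n$ scores, and $\hat\sigma^2$ is their sample variance. This is the usual DML estimator with new learners.

## 3 Properties of the Selected Subspace

The distribution, functional, dictionary, library, and initial learners may all change with $n$. Limits hold along every sequence satisfying the assumptions, and hence uniformly. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

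**Assumption 1:** *There is a constant $C_0$ such that:*

*i) $\|v(X)\|_{\psi_2}\le C_0\|v\|$ and $\|m(W,v)\|_{\psi_1}\le C_0\|v\|$ for all $v\in\mathcal S$;*

*ii) $Y$, $\alpha_0(X)$, $\tilde\gamma(X)$, and $\tilde\alpha(X)$ have sub-Gaussian norms at most $C_0$;*

*iii) $\|m(W,f)\|_{L_2}\le C_0\|f(X)\|_{L_4}$ for all $f$.*

The first inequality in i) holds for a Gaussian dictionary with any covariance matrix, even a singular one. Given that inequality, the conditions on $m$ hold for treatment effects under strict overlap, for policies with a bounded density ratio, and for conditional covariances with sub-Gaussian $W_1$. Neither $\gamma_0$ nor $\alpha_0$ needs to lie in $\mathcal S$.

Define the best penalized approximation error by

$$\rho_n^2=n^{-1}+\min\{Q(\mathcal A)+\operatorname{pen}(\mathcal A):\mathcal A\subset\mathcal V,\ s(\mathcal A)\le K/(\ln n)^2\}.$$

**Theorem 1:** *If Assumption 1 holds, there is a constant $C$ such that, with probability approaching one, $Q(\hat{\mathcal U})\le C\rho_n^2$ and*

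$$g(\Delta\mid\hat{\mathcal U})\le4\operatorname{pen}(\Delta)+C\rho_n^2\,\frac{s(\Delta)}K\quad\text{for every }\Delta\subset\mathcal V\text{ with }s(\Delta)\le K. \tag{3.1}$$

Let $r_i=\phi_i-\Pi_{\operatorname{sp}\hat{\mathcal U}}\phi_i$. Since $\|\Pi_Vr_i\|^2\le g(\{V\}\mid\hat{\mathcal U})$, inequality (3.1) gives the balancing bound stated in the Introduction.

A single penalized selection controls the total criterion. Its error is proportional to everything selected, which may far exceed the cost of one more subspace. In (2.4) the penalty rises slightly from round to round. This forces successive gains to fall geometrically, so that after $O(\ln n)$ rounds nothing is selected and the error disappears. Only polylogarithmically many batches are needed, although the number of selected subspaces may be a power of $n$.

## 4 Large Sample Inference

Fix a sequence $\ell_n=n^{o(1)}$ with $\ell_n\ge\ln n$.

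**Assumption 2:** *For each $i\in\{\gamma,\alpha\}$, one of the following holds with indices that do not depend on $n$.*

*a) (Black box with rate $d_i$.) $\|\phi_i\|\le C_0n^{-d_i}$, where $0<d_i<1/2$.*

*b) (Type $(\xi_i,\kappa_i,d_i)$.) For every integer $k\ge1$ there is $V\in\mathcal V$ with*

$$\dim V\le k,\qquad h_V\le\ell_nk^{\kappa_i},\qquad\|\phi_i-\Pi_V\phi_i\|\le C_0(k^{-\xi_i}+n^{-d_i}),$$

*where $0<\xi_i<\infty$, $0\le\kappa_i\le1$, and $0<d_i\le\infty$.*

The term $n^{-d_i}$ in b) allows the library to be misspecified. It is absent when $d_i=\infty$.

A leading example is the *run library*. It contains the span of every subset of the dictionary. A subset made of $r$ runs of consecutive indices has code length $(2r+1)\ln(2pn)$. There are at most $p^{2r}$ such subsets, so these code lengths are valid. Suppose $\ln p=n^{o(1)}$ and take $\ell_n=3\ln(2pn)$. Then b) covers approximation by $k$ terms lying in at most $k^{\kappa_i}$ runs. One library thus serves all values of $\kappa_i$.

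For $x>0$ define

$$a_i(x)=d_i\ \text{ in case a)},\qquad a_i(x)=\min\Big\{\xi_i,\ d_i,\ \frac{4\xi_ix}{1+\kappa_i}\Big\}\ \text{ in case b)}.$$

Roughly, $n^{-a_i(x)}$ is the approximation error available from subspaces with $k\le n$ and $(kh)^{1/4}\le n^x$. A component of norm $n^{x-1/2}$ is just detectable among those subspaces. The two quantities agree at $x=1/2-\tau_i$, where $\tau_i$ is the unique solution of $\tau=a_i(1/2-\tau)$. Explicitly,

$$\tau_i=d_i\ \text{ in case a)},\qquad\tau_i=\min\Big\{\xi_i,\ d_i,\ \frac{2\xi_i}{4\xi_i+1+\kappa_i}\Big\}\ \text{ in case b)}.$$

Label the two functions 1 and 2 so that $\tau_1\ge\tau_2$, and set

$$e^*=\tau_2+a_1(1/2-\tau_2). \tag{4.1}$$

In a tie, both labelings give $e^*=2\tau_2$. Let $\psi_0(W)=m(W,\gamma_0)-\theta_0+\alpha_0(X)\{Y-\gamma_0(X)\}$, and let $\mathbb E_n$ be the full sample average.

**Theorem 2:** *Suppose Assumptions 1 and 2 hold.*

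*i) If $e^*\le1/2$, then $\hat\theta-\theta_0=O_p(n^{-e^*+\epsilon})$ for every $\epsilon>0$.*

*ii) If $e^*>1/2$, then*

$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathbb E_n[\psi_0]+o_p(1).$$

*If also $E[\psi_0^4]$ is bounded and $E[\psi_0^2]$ is bounded away from zero, then $\hat\sigma^2-E[\psi_0^2]\xrightarrow{p}0$ and $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}N(0,1)$.*

The estimator uses none of the indices and does not need to know which function is harder. We now evaluate $e^*$ in two cases.

### 4.1 A Black Box Regression Learner

**Corollary 3:** *Let $\phi_\gamma$ be a black box with rate $d$, and let $\phi_\alpha$ have type $(\xi,\kappa,\infty)$ with $\xi\ne(1+\kappa)/4$. With $d^*$ as in (1.2), $e^*>1/2$ if $d>d^*$, and $e^*<1/2$ if $d<d^*$. The same holds with $\gamma$ and $\alpha$ interchanged.*

Condition (1.1) coincides with $d>d^*$ when $\kappa=1$ and $\xi<1/2$. In every other case covered by the corollary, the threshold in (1.1) is strictly larger than $d^*$.

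### 4.2 Two Structured Functions

**Corollary 4:** *Let the two functions have types $(\xi_1,\kappa,\infty)$ and $(\xi_2,\kappa,\infty)$ with $\xi_1\ge\xi_2$. Then*

$$e^*=(\xi_1+\xi_2)\min\Big\{1,\frac2{1+\kappa+4\xi_2}\Big\}.$$

*In particular, $e^*>1/2$ if and only if*

$$\xi_1+\xi_2>\frac12\quad\text{and}\quad\max\{\xi_1,\xi_2\}>\frac{1+\kappa}4. \tag{4.2}$$

At $\kappa=0$ the first inequality implies the second, giving the rule for ordered bases. At $\kappa=1$ the second implies the first, giving the rule for approximate sparsity. In between, neither can be dropped.

## 5 Lower Bounds

We consider two problems.

*Conditional covariance.* Here $X\in\mathbb R^p$, $b(x)=x$, $m(w,\gamma)=w_1\gamma(x)$, and $\tilde\gamma=\tilde\alpha=0$.

*Mean potential outcome.* Here $X=(D,Z)$ with $Z\in\mathbb R^p$, $b(X)=DZ$, $m(w,\gamma)=\gamma(1,z)$, $\tilde\gamma=0$, and $\tilde\alpha=2D$. In this problem we require $d_\alpha<\infty$, although it may be arbitrarily large.

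**Theorem 5:** *In either problem use the run library, with $p\ge2n^2$, $\ln p=n^{o(1)}$, and $\ell_n=3\ln(2pn)$. Fix the cases and indices in Assumption 2, and let $C_0$ exceed a sufficiently large absolute constant. There is $c>0$ such that for all large $n$,*

$$\inf_{\check\theta}\ \sup_P\ \Pr\nolimits_P\big(|\check\theta-\theta_0|\ge cn^{-e^*}\big)\ge\frac14.$$

*The infimum is over all estimators and the supremum is over distributions satisfying Assumptions 1 and 2. In the first problem the bound also holds for $E[\mathrm{Cov}(W_1,Y\mid X)]$.*

Thus $e^*$ is the minimax exponent in these problems whenever $e^*\le1/2$, and root-n estimation is impossible when $e^*<1/2$. Other libraries or functionals may be easier. The proof uses an ill-conditioned design only when $\xi_i$ is the unique smallest term defining $a_i(1/2-\tau_2)$ for some $i$. Otherwise the covariates are standard normal, conditional on $D=1$ in the second problem.

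## 6 Appendix: Proofs of Results

Throughout, $n$ is large and $C$ denotes constants depending only on $C_0$, $L$, and the indices. Put $\delta=1/(100T)$. We identify functions in $\mathcal S$ that agree almost surely. By Assumption 1 this almost surely changes no sample moment.

We use the following consequence of Bernstein's inequality and a $1/2$-net of the unit sphere (Vershynin, 2018, Sections 2.8 and 4.4). Suppose $F(W,v)$ is linear in $v$ on a space of dimension $k$, with $\|F(W,v)\|_{\psi_1}\le B\|v\|$. If $x\ge1$ and $k+x\le n_b$, then with probability at least $1-2e^{-x}$,

$$\sup_{\|v\|\le1}|(\mathbb E_I-E)F(W,v)|\le CB\sqrt{(k+x)/n_b}. \tag{6.1}$$

With a $1/4$-net, the same bound holds for $v(X)^2$ on a subspace of $\mathcal S$, with $B=C_0^2$. Union bounds will use

$$\sum_{\Delta\ne\emptyset}e^{-2h(\Delta)}=\prod_V(1+e^{-2h_V})-1\le e^{1/n}-1\le2/n. \tag{6.2}$$

**Lemma A1:** *With probability at least $1-4/n$,*

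$$\big|\,\|v\|_0^2-\|v\|^2\big|\le(\delta/4)\|v\|^2$$

*for every $\mathcal U$ with $s(\mathcal U)\le2K$ and every $v\in\operatorname{sp}\mathcal U$.*

Proof: Apply the quadratic version of (6.1) with $x=2h(\mathcal U)$ and sum using (6.2). The relative error is at most $C\sqrt{K/n_b}=O((\ln n)^{-5/2})=o(\delta)$. *Q.E.D.*

In the proofs of the upper bounds we condition on a batch $I_0$ for which Lemma A1 holds.

**Lemma A2:** *Fix $i$ and $U=\operatorname{sp}\mathcal U$ with $s(\mathcal U)\le2K$. For a refit $f_T$ and its probe $R$, put*

$$r=\phi_i-\Pi_U\phi_i,\qquad e=f_T-\Pi_U\phi_i,\qquad z(v)=R(v)-\langle r,v\rangle.$$

*For any fixed subspace $H\subset\mathcal S$ of dimension $k\le2K$ and any $1\le x\le4K$, with probability at least $1-CTe^{-x}$,*

$$\sup_{v\in H,\ \|v\|\le1}\{|\langle e,v\rangle|+|z(v)|\}\le C\sqrt{(k+x)/n_b}.$$

Proof: Define $B:U\to U$ by $\langle w,Bv\rangle_0=\langle w,v\rangle$ for all $w\in U$. Lemma A1 gives $\|\mathrm{Id}-B\|\le1/2$. Let $e_q=f_q-\Pi_U\phi_i$. For the batch $I$ used at step $q$, let

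$$\zeta_q(v)=(\mathbb E_I-E)[M_i(W,v)-f_{q-1}v],$$

where $f_{q-1}$ is held fixed in the expectation. Step $T+1$ is the probe batch. Evaluating (2.2) at $Bv$ gives

$$\langle e_q,v\rangle=\langle e_{q-1},(\mathrm{Id}-B)v\rangle+\zeta_q(Bv),\qquad v\in U. \tag{6.3}$$

Given earlier batches, the summands of $\zeta_q(v)$ have sub-exponential norm at most $C(1+\|f_{q-1}\|)\|v\|$. Apply (6.1) on $U$ with $x=4K$. Outside an event of probability $2Te^{-4K}$, for every $q\le T$,

$$\|e_q\|\le\tfrac12\|e_{q-1}\|+o(1)(1+\|e_{q-1}\|).$$

Since $\|e_0\|\le C$, it follows that $\max_q\|f_q\|\le C$.

Iterating (6.3), for $v\in\mathcal S$,

$$\langle e,v\rangle=\langle e_0,(\mathrm{Id}-B)^T\Pi_Uv\rangle+\sum_{q=1}^T\zeta_q\big(B(\mathrm{Id}-B)^{T-q}\Pi_Uv\big).$$

The first term is at most $Cn^{-2}\|v\|$. The operator in the $q$th summand is fixed and has norm at most $2^{1-(T-q)}$. Apply (6.1) on $H$ to each summand, conditionally on earlier batches and on the event $\|f_{q-1}\|\le C$. Summing the geometric series bounds $\langle e,v\rangle$. Finally, $z(v)=\zeta_{T+1}(v)-\langle e,v\rangle$, and one more application of (6.1) completes the proof. *Q.E.D.*

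**Lemma A3:** *With probability approaching one, in every round and for every feasible $\Delta$,*

$$|\hat g(\Delta\mid\mathcal U)-g(\Delta\mid\mathcal U)|\le\delta\{g(\Delta\mid\mathcal U)+\operatorname{pen}(\Delta)\}. \tag{6.4}$$

Proof: Condition on earlier rounds, so that $\mathcal U$ is fixed, and fix $i$. For linear functionals $F,F'$, write $[F,F']_H=\sum_lF(v_l)F'(v_l)$, where $(v_l)$ is an empirically orthonormal basis of $H$. Identify $r$ with $\langle r,\cdot\rangle$. For the complement $H$ used in (2.3), the contribution of $i$ to $\hat g$ is

$$[r,r]_H+[r,z]_H+[r,z']_H+[z,z']_H.$$

Let $U^+=\operatorname{sp}(\mathcal U\cup\Delta)$. The contribution of $i$ to $g$ is $g^{(i)}=\sup_{v\in U^+}\langle r,v\rangle^2/\|v\|^2$. Because $r$ vanishes on $U$, $[r,r]_H$ is the same supremum with $\|v\|_0^2$ in the denominator. Lemma A1 therefore gives $|[r,r]_H-g^{(i)}|\le\delta g^{(i)}/2$.

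Next, $[r,z]_H=z(v^*)$ for the fixed function $v^*=\sum_l\langle r,v_l\rangle v_l$, and $\|v^*\|^2\le4g^{(i)}$. Apply Lemma A2 with $x=2h(\Delta)$ and use (6.2). With probability at least $1-CT/n$, simultaneously in $\Delta$,

$$|[r,z]_H|+|[r,z']_H|\le C\sqrt{g^{(i)}h(\Delta)/n_b}\le\frac\delta2g^{(i)}+\frac{Ch(\Delta)}{\delta n_b}.$$

Since $h_V\le\sqrt{s_Vh_V}$, the last term is $o(\delta)\operatorname{pen}(\Delta)$.

For the remaining term, assign $V$ to level $l$ if $2^l\le s_V/h_V<2^{l+1}$. At most $T$ levels occur in feasible collections. For a nonempty feasible $\Delta'$, let $\Delta'_-$ be its members of lowest level. Let $H(\Delta')$ be the empirical orthogonal complement of $\operatorname{sp}(\mathcal U\cup(\Delta'\setminus\Delta'_-))$ in $\operatorname{sp}(\mathcal U\cup\Delta')$. Its dimension is at most $s(\Delta'_-)$.

We have $[z,z']_{H(\Delta')}=z'(w)$, where $w=\sum_lz(v_l)v_l$ is formed from a basis of $H(\Delta')$. Use Lemma A2 first to bound $\|w\|$, and then to bound $z'(w)$ conditionally on $z$. Take $x=2h(\Delta')$ both times. With probability at least $1-CT/n$, simultaneously in $\Delta'$,

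$$|[z,z']_{H(\Delta')}|\le\frac C{n_b}\Big\{\sqrt{s(\Delta'_-)h(\Delta')}+h(\Delta')\Big\}.$$

Let $l$ be the lowest level in $\Delta'$ and put $A=\sum_{V\in\Delta'}\sqrt{s_Vh_V}$. Then $s(\Delta'_-)\le2^{(l+1)/2}A$ and $h(\Delta')\le2^{-l/2}A$. The last display is thus at most $CA/n_b$.

Now add the members of $\Delta$ level by level, from highest to lowest. This decomposes $H$ into at most $T$ empirically orthogonal spaces $H(\Delta')$ with $\Delta'\subset\Delta$. Hence

$$|[z,z']_H|\le\frac{CT}{n_b}\sum_{V\in\Delta}\sqrt{s_Vh_V}=o(\delta)\operatorname{pen}(\Delta).$$

Summing over $i$ proves (6.4) for one round. The total failure probability over $T^2$ rounds is $O(T^3/n)$. *Q.E.D.*

**Lemma A4:** *Suppose (6.4) holds. In phase $j$, let $G_t$ and $P_t$ be the gain and the cost $c_j$ of the collection added in round $t$. Then $P_t\le G_t$ for $t\le T$ and $G_{t+1}\le G_t/2$ for $t<T$. Moreover, for every $\Delta$ feasible for $\mathcal U_j$,*

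$$g(\Delta\mid\mathcal U_j)\le4c_j(\Delta). \tag{6.5}$$

Proof: Write $\beta_t=2+t/T$. Comparing the maximizer in round $t$ with the empty set gives

$$(\beta_t-\delta)P_t\le(1+\delta)G_t, \tag{6.6}$$

so $P_t\le G_t$.

Let $\Delta$ be feasible after round $t$, with gain $G$ and cost $P$. Its union with the collection just selected was feasible in round $t$. That union had gain $G_t+G$ and cost $P_t+P$. Optimality and (6.4) give

$$(1-\delta)(G_t+G)-(\beta_t+\delta)(P_t+P)\le(1+\delta)G_t-(\beta_t-\delta)P_t.$$

Using $P_t\le G_t$, we obtain

$$(1-\delta)G\le(\beta_t+\delta)P+4\delta G_t. \tag{6.7}$$

Apply (6.7) to the collection selected in round $t+1$, and bound $P_{t+1}$ by (6.6). Since $\beta_{t+1}-\beta_t=100\delta$ and $\beta_{t+1}\le3$, we have $(\beta_t+\delta)/(\beta_{t+1}-\delta)\le1-32\delta$. Therefore

$$4\delta G_t\ge\{1-\delta-(1+\delta)(1-32\delta)\}G_{t+1}\ge30\delta G_{t+1}.$$

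This proves the geometric decrease.

It follows that $P_T\le2^{1-T}Q(\emptyset)\le Cn^{-2}$. Every nonempty collection costs at least $1/n$. So the last round selects nothing, and $G_T=0$. Inequality (6.7) at $t=T$ now gives (6.5). *Q.E.D.*

**Proof of Theorem 1:** Work on the event of Lemma A3. Inequality (6.5) also holds for $j=0$, because $Q(\emptyset)\le C$ and $s_V\ge\ln n$. Let $\mathcal A$ attain the minimum defining $\rho_n$.

Consider a phase $j$ with $s(\mathcal U_{j-1})\le K$. Since $c_{j-1}\le2c_j$, every feasible $\Delta$ in its first round has $g\le8c_j$. Hence $|\hat g-g|\le9\delta c_j\le c_j$ in that round. The collection $\mathcal A'=\mathcal A\setminus\mathcal U_{j-1}$ is feasible, and comparison with it yields

$$P_1\le G_1-g(\mathcal A'\mid\mathcal U_{j-1})+4c_j(\mathcal A)\le Q(\mathcal A)+4c_j(\mathcal A).$$

The second inequality uses $G_1\le Q(\mathcal U_{j-1})$ and $Q(\mathcal U_{j-1}\cup\mathcal A)\le Q(\mathcal A)$. By Lemma A4, the total cost added in the phase is at most $2G_1\le16P_1$. Since $s\le2^jc_j$,

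$$s(\mathcal U_j)-s(\mathcal U_{j-1})\le64\{2^j\rho_n^2+s(\mathcal A)\}.$$

Write $\hat{\mathcal U}=\mathcal U_J$. If $J<T$, summing over $j\le J+1$ gives

$$K<256\cdot2^J\rho_n^2+64Ts(\mathcal A).$$

The last term is $o(K)$, so $2^{-J}\le C\rho_n^2/K$. If $J=T$, the same bound follows from $2^{-T}\le n^{-2}$.

If $s(\Delta)\le K$, then $\Delta\setminus\hat{\mathcal U}$ is feasible, so (6.5) gives (3.1). Finally, $Q(\hat{\mathcal U})\le Q(\mathcal A)+g(\mathcal A\mid\hat{\mathcal U})\le C\rho_n^2$. *Q.E.D.*

**Lemma A5:** *Under Assumptions 1 and 2, $\rho_n\le n^{-\tau_2+o(1)}$. On the event of Theorem 1, $|\langle r_1,r_2\rangle|$ is at most $n^{-e^*+o(1)}$ if $e^*\le1/2$, and is $o(n^{-1/2})$ if $e^*>1/2$.*

Proof: For each $i$ in case b), put in $\mathcal A$ the subspace from Assumption 2 with $k=\lceil n^{\tau_i/\xi_i}/(\ell_n\Lambda^2)\rceil$. Since $\tau_i\le\xi_i$, we have $s(\mathcal A)\le8K/\Lambda$. The approximation error for $i$ is at most $n^{-\tau_i+o(1)}$. By the definition of $\tau_i$, its penalty is at most

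$$n^{o(1)}k^{(1+\kappa_i)/2}/n\le n^{-2\tau_i+o(1)}.$$

A black box needs no subspace. This proves the bound on $\rho_n$, and hence $\|r_2\|\le n^{-\tau_2+o(1)}$.

By orthogonality, $\langle r_1,r_2\rangle=\langle\phi_1,r_2\rangle$. If $\phi_1$ is a black box, the Cauchy-Schwarz inequality bounds this by $n^{-d_1-\tau_2+o(1)}=n^{-e^*+o(1)}$, as required.

Otherwise put $\bar y=a_1(1/2-\tau_2)/\xi_1\in(0,1]$. Let $k_0$ and $k_1$ be the largest powers of two not exceeding $n^{\bar y/4}$ and $n^{\bar y}/(\ell_n\Lambda^2)$ respectively. Let $V_k$ be the subspace from Assumption 2 for $\phi_1$, and put $\phi^{(k)}=\Pi_{V_k}\phi_1$. Since $\xi_1\bar y\le d_1$, we have $\|\phi_1-\phi^{(k)}\|\le Ck^{-\xi_1}$ for $k\le k_1$. For such $k$, (3.1) gives

$$\lambda_k^2:=g(\{V_k,V_{2k}\}\mid\hat{\mathcal U})\le n^{o(1)}\Big\{\frac{k^{(1+\kappa_1)/2}}n+n^{-2\tau_2}\frac kn\Big\}. \tag{6.8}$$

Summing over powers of two, write

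$$\phi_1=\phi^{(k_0)}+\sum_{k_0\le k<k_1}(\phi^{(2k)}-\phi^{(k)})+(\phi_1-\phi^{(k_1)}).$$

The inner product of $r_2$ with the last term is at most $n^{-\tau_2-\xi_1\bar y+o(1)}=n^{-e^*+o(1)}$ in absolute value. Each increment contributes at most $C\lambda_kk^{-\xi_1}$.

For the first term, let $U=\operatorname{sp}\hat{\mathcal U}$ and $\Pi'=\Pi_{U+V_{k_0}}-\Pi_U$. Then $\Pi'\phi_1=\Pi'r_1$ and $\|\Pi'r_i\|\le\lambda_{k_0}$ for both $i$. Hence

$$|\langle r_2,\phi^{(k_0)}\rangle|=|\langle\Pi'r_2,\Pi'\phi^{(k_0)}\rangle|\le\lambda_{k_0}^2+C\lambda_{k_0}k_0^{-\xi_1}.$$

Here $\lambda_{k_0}^2\le n^{-3/4+o(1)}$.

It remains to bound $O(\ln n)$ terms $\lambda_kk^{-\xi_1}$ with $k=n^y$ and $\bar y/5\le y\le\bar y$. By (6.8), each is at most $n^{F(y)+o(1)}$, where

$$F(y)=\max\Big\{\frac{(1+\kappa_1)y}4-\frac12,\ \frac{y-1}2-\tau_2\Big\}-\xi_1y.$$

The function $F$ is convex and $F(0)=-1/2$. At $\bar y$ both entries of the maximum are at most $-\tau_2$, so $F(\bar y)\le-e^*$. Therefore

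$$F(y)\le-\tfrac12-(y/\bar y)(e^*-\tfrac12).$$

This is at most $-e^*$ when $e^*\le1/2$, and at most $-1/2-(e^*-1/2)/5$ otherwise. *Q.E.D.*

**Proof of Theorem 2:** Fix a fold. Write $\hat\gamma-\gamma_0=e_\gamma-r_\gamma$ and $\hat\alpha-\alpha_0=e_\alpha-r_\alpha$. The refit errors $e_i$ lie in $\operatorname{sp}\hat{\mathcal U}$ and the $r_i$ are orthogonal to it. Thus

$$\langle\hat\alpha-\alpha_0,\hat\gamma-\gamma_0\rangle=\langle e_\alpha,e_\gamma\rangle+\langle r_\alpha,r_\gamma\rangle. \tag{6.9}$$

Given $I_0$ and the selection, the two refits are independent. Lemma A2 with $x=\ln n$ gives $\|e_i\|=O_p(\sqrt{K/n_b})=o_p(1)$. Applying it to $e_\alpha$ conditionally on $e_\gamma$ gives

$$\langle e_\alpha,e_\gamma\rangle=O_p(\sqrt{K\ln n}/n_b)=o_p(n^{-1/2}).$$

The difference between the score (2.5) and its value at $(\gamma_0,\alpha_0)$ is

$$\Xi=m(W,\hat\gamma-\gamma_0)+(\hat\alpha-\alpha_0)(Y-\gamma_0)-\hat\alpha(\hat\gamma-\gamma_0).$$

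By (2.1), its mean given the training data is minus (6.9). Both learners are $L_2$ consistent, and their sub-Gaussian norms are $O_p(1)$ by Assumption 1. Interpolation shows that they are $L_4$ consistent. Assumption 1 iii) and Hölder's inequality then show that the conditional second moment of $\Xi$ is $o_p(1)$. By Chebyshev's inequality, its fold average equals its conditional mean plus $o_p(n^{-1/2})$.

Sum over folds and apply Lemma A5. Since $E[\psi_0^2]\le C$, this proves i) and the expansion in ii). The mean of $\Xi^2$ over each fold is also $o_p(1)$. The claims about $\hat\sigma^2$ and the normal limit follow from Chebyshev's inequality and Lyapunov's central limit theorem. *Q.E.D.*

**Proof of Corollary 3:** Put $\eta=4\xi/(1+\kappa)$ and $\tau=\tau_\alpha$. By (4.1),

$$e^*=d+\tau\ \text{ if }d\ge\tau,\qquad e^*=d+\min\{\xi,\eta(\tfrac12-d)\}\ \text{ if }d<\tau.$$

If $\eta<1$, then $\tau<1/4$ and $d^*=1/2-\tau$. When $d<\tau$ we have both $d<d^*$ and $e^*<1/2$. When $d\ge\tau$, the first formula gives the claim.

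If $\eta>1$, then $\tau>1/4>d^*=1/2-\xi$. When $d\ge\tau$ we have both $d>d^*$ and $e^*>1/2$. When $d<\tau$, we have $d+\eta(1/2-d)>1/2$, so the comparison is decided by $d+\xi$. *Q.E.D.*

**Proof of Corollary 4:** Let $y=\min\{1,2/(1+\kappa+4\xi_2)\}$. Then $\tau_2=\xi_2y\le\tau_1$ and $a_1(1/2-\tau_2)=\xi_1y$, which gives the formula. The inequality $2(\xi_1+\xi_2)/(1+\kappa+4\xi_2)>1/2$ is equivalent to $4\xi_1>1+\kappa$. *Q.E.D.*

**Proof of Theorem 5:** We use the second moment method for mixtures (Ingster and Suslina, 2003). Put $x=1/2-\tau_2$ and $N_0=n^{4x}\le n^2$. For a black box set $\kappa_i=0$. Define

$$k_i=N_0^{1/(1+\kappa_i)},\qquad\omega_i=n^{-a_i(x)}/20.$$

Since $a_1(x)\ge\tau_1\ge\tau_2=a_2(x)$, we have $\omega_i\le n^{-\tau_2}/20$ and $\omega_\gamma\omega_\alpha=n^{-e^*}/400$.

*Step 1: a random direction.* Let $H_-\le H_+$ be the two numbers $k_i^{\kappa_i}=N_0/k_i$. Both lie in $[1,\sqrt{N_0}]$. Set

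$$q_1=\lfloor H_-\rfloor,\quad q_2=\lfloor H_+/H_-\rfloor,\quad q_3=\lfloor N_0/H_+^2\rfloor,\quad N=q_1^2q_2^2q_3.$$

Then $N_0/32\le N\le N_0$.

Divide the first $N$ coordinates into $q_1^2$ equal intervals, arranged in $q_1$ groups of $q_1$. Divide each interval into $q_2^2$ blocks of $q_3$ consecutive coordinates, arranged in $q_2$ groups of $q_2$. Choose one interval from each group of intervals. Within each chosen interval, choose one block from each group of blocks. All choices are uniform and independent. Put independent random signs on the chosen blocks and normalize to obtain a unit vector $u$.

The support of $u$ lies in at most $H_+$ runs of total length at most $N_0/H_+$. It also lies in at most $H_-$ runs of total length at most $N_0/H_-$. So for each $i$ it lies in at most $k_i^{\kappa_i}$ runs of total length at most $k_i$.

Let $O=u'\tilde u$ for an independent copy $\tilde u$, and consider $E[e^{\sqrt NO}]$. A block chosen by both copies contributes a factor $\cosh(q_3^{-1/2})^{q_3}\le2$. An interval chosen by both contributes at most $(1+1/q_2)^{q_2}\le e$. Hence $E[e^{\sqrt NO}]\le\{1+(e-1)/q_1\}^{q_1}<6$. By symmetry,

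$$E[e^{\sqrt N|O|}]\le12. \tag{6.10}$$

*Step 2: the hypotheses.* Let $\omega=(\omega_\gamma,\omega_\alpha)'$. In each problem the null is obtained by setting $\omega=0$, and has $\theta_0=0$. Let $\mathcal L_u$ be the likelihood ratio of one observation against the null.

In the first problem take $X$ standard normal and $S=u'X$. Given $X$, let $(Y,W_1)'$ be normal with mean $\omega S$ and covariance $I_2-\omega\omega'$. Then $\phi_i=\omega_iS$, $\theta_0=\omega_\gamma\omega_\alpha$, and $E[W_1Y]=0$. Mehler's Hermite expansion gives

$$E_0[\mathcal L_u\mathcal L_{\tilde u}]=\sum_{l\ge0}(|\omega|^2O)^l=(1-|\omega|^2O)^{-1}.$$

In the second problem let $\Pr(D=1)=1/2$ and $S=u'Z$. Given $D=1$, let $Z$ be standard normal and $Y\mid Z\sim N(\omega_\gamma S,1-\omega_\gamma^2)$. Let $\bar S$ be $S$ clipped at $\pm1/(2\omega_\alpha)$. Given $D=0$, let $Y=0$ and let $Z$ have density $1+\omega_\alpha\bar S$ relative to the standard normal law. Then

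$$\phi_\gamma=\omega_\gamma DS,\qquad\phi_\alpha=\omega_\alpha D\bar S,\qquad\theta_0=\tfrac12\omega_\gamma\omega_\alpha E_0[S\bar S]\ge\tfrac14\omega_\gamma\omega_\alpha.$$

Clipping changes $\phi_\alpha$ in $L_2$ by less than any power of $1/n$, so its effect is absorbed by $n^{-d_\alpha}$. The clipping function is odd and has Gaussian $L_2$ norm at most one. By its Hermite expansion, the covariance of the clipped variables for $u$ and $\tilde u$ is at most $|O|$ in absolute value. Thus

$$E_0[\mathcal L_u\mathcal L_{\tilde u}]\le\tfrac12(1-\omega_\gamma^2O)^{-1}+\tfrac12(1+\omega_\alpha^2|O|).$$

In both problems $E_0[\mathcal L_u\mathcal L_{\tilde u}]\le\exp(2|\omega|^2|O|)$. Also $2n|\omega|^2\le\sqrt{N_0}/100\le0.06\sqrt N$. By (6.10) and Jensen's inequality, the chi-square divergence of the $n$-sample mixture from the null is at most $12^{0.06}-1<1/4$. Their total variation distance is therefore at most $1/4$.

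*Step 3: Assumption 2.* If $a_i(x)=d_i$, then $\|\phi_i\|\le n^{-d_i}$. This verifies case a), or case b) with the zero subspace.

If $a_i(x)=4\xi_ix/(1+\kappa_i)$, then $\|\phi_i\|\le k_i^{-\xi_i}$. Use the zero subspace for $k<k_i$ and the runs from Step 1 for $k\ge k_i$.

In the remaining case $a_i(x)=\xi_i$, and the zero subspace works for $k\le n$. For larger $k$ we hide $S$ in a direction of small variance, a device related to the unknown covariance lower bound of Kong and Valiant (2018). Take $n+1$ consecutive unused covariates. Let $G$ be the first $n$ of them, and replace the last by $v'G+\epsilon S$. Under the null replace it by $v'G$. Under both hypotheses draw the parameter $v$ from $N(0,I_n)$.

For every $\epsilon>0$, $S$ now lies in the span of a single run of length $n+1$. This verifies Assumption 2 for $k\ge n+1$. The regression, RR, and target are unchanged.

Let $\mathbf G$ be the $n\times n$ matrix of observations of $G$, which is almost surely invertible. Given $u$ and all other data, the observations of the replaced covariate have law $N(\epsilon\mathbf S,\mathbf G\mathbf G')$ after averaging over $v$. As $\epsilon\to0$ with $n$ fixed, this law converges in total variation to $N(0,\mathbf G\mathbf G')$. By dominated convergence we can choose $\epsilon>0$ so that the distance between the two mixtures is at most $1/2$.

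*Step 4: conclusion.* Assumption 1 holds with an absolute constant. In the first problem all variables are jointly Gaussian. In the second, the covariates are Gaussian given $D=1$ and the propensity score lies in $[2/5,2/3]$.

The two mixtures are within total variation distance $1/2$, and their targets differ by at least $n^{-e^*}/1600$. Every estimator therefore errs by at least half this amount, with probability at least $1/4$, under some distribution in one of the mixtures. In the first problem the expected conditional covariance equals $-\theta_0$ under both hypotheses, so the same bound applies to it. *Q.E.D.*

## 7 References

Athey, S., G. Imbens, and S. Wager (2018): "Approximate Residual Balancing: Debiased Inference of Average Treatment Effects in High Dimensions," *Journal of the Royal Statistical Society, Series B* 80, 597–623.

Balakrishnan, S., E.H. Kennedy, and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

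Baraud, Y., S. Huet, and B. Laurent (2003): "Adaptive Tests of Linear Hypotheses by Model Selection," *Annals of Statistics* 31, 225–251.

Barron, A., L. Birgé, and P. Massart (1999): "Risk Bounds for Model Selection via Penalization," *Probability Theory and Related Fields* 113, 301–413.

Bonvini, M., E.H. Kennedy, O. Dukes, and S. Balakrishnan (2024): "Doubly-Robust Inference and Optimality in Structure-Agnostic Models with Smoothness," arXiv:2405.08525.

Bradic, J., V. Chernozhukov, W.K. Newey, and Y. Zhu (2019): "Minimax Semiparametric Learning with Approximate Sparsity," arXiv:1912.12213.

Chernozhukov, V., W.K. Newey, and R. Singh (2018): "Learning $L_2$-Continuous Regression Functionals via Regularized Riesz Representers," version of December 31.

Chernozhukov, V. and C. Shi (2026): "Pragmatic Deeply Debiased ML," arXiv:2611.33069.

Donald, S.G. and W.K. Newey (1994): "Series Estimation of Semilinear Models," *Journal of Multivariate Analysis* 50, 30–40.

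Gu, Y. (2026): "Optimal Use of a Black-Box Learner in Semiparametric Estimation," arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation," arXiv:2606.06368.

Hébert-Johnson, U., M.P. Kim, O. Reingold, and G.N. Rothblum (2018): "Multicalibration: Calibration for the (Computationally-Identifiable) Masses," *International Conference on Machine Learning*.

Hu, H. and D. Simchi-Levi (2026): "Sharp Structure-Agnostic Minimax Risk for Partial Linear Models," arXiv:2609.07997.

Ingster, Y.I. and I.A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kong, W. and G. Valiant (2018): "Estimating Learnability in the Sublinear Data Regime," *Advances in Neural Information Processing Systems* 31.

Laurent, B. and P. Massart (2000): "Adaptive Estimation of a Quadratic Functional by Model Selection," *Annals of Statistics* 28, 1302–1338.

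Liu, L., R. Mukherjee, W.K. Newey, and J.M. Robins (2017): "Semiparametric Efficient Empirical Higher Order Influence Function Estimators," arXiv:1705.07577.

Newey, W.K. and J.M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Robins, J.M., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections* 2, 335–421.

Temlyakov, V.N. (1998): "Nonlinear Kolmogorov Widths," *Mathematical Notes* 63, 785–795.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.
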